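\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}{Problem}

\title{EFX Allocations of Bi-Valued Symmetric Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the fair division of indivisible goods on hypergraphs. Agents are vertices, goods are edges, and utilities are additive. The hypergraph is bi-valued and symmetric if each edge has one of two weights $\alpha>\beta\geq 0$ and is worth its weight to its endpoints and nothing to the other vertices. These are the restricted additive instances with two weights. We prove that every such hypergraph has a complete allocation that is envy-free up to any good (EFX), even when the removed good may be worthless to the envious agent. No assumption is made on the number of agents, the sizes or overlaps of the edges, or the ratio of the weights. The allocation can be found in polynomial time, gives every heavy edge to an endpoint, and attains at least half of the maximum social welfare. The factor one half is best possible. We also characterize the sets of heavy edges that guarantee an EFX orientation whatever the light edges are, which extends a theorem of Hsu from multigraphs to hypergraphs.
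\end{abstract}

\section{Introduction}\label{sec:intro}

Fair division asks how to share resources among agents who want different things. When the resources are indivisible goods, some envy may be unavoidable, and one settles for keeping it small. An allocation is \emph{envy-free up to any good} (EFX) \cite{CKM19,GMT14,PR20} if no agent prefers a proper subset of another agent's bundle to her own bundle. For additive utilities, EFX allocations exist when there are at most four agents \cite{PR20,CGM24,BHJT26}, and the general case is open. For submodular utilities they can fail to exist \cite{AMM26}.

One way to handle arbitrarily many agents is to restrict who wants which goods. Christodoulou et al.~\cite{CFKS23} let agents be the vertices of a graph and goods be its edges, each of which is wanted only by its endpoints. They proved that simple graphs have EFX allocations. They also showed that there may be no EFX \emph{orientation}, that is, no EFX allocation in which every edge goes to an endpoint. EFX allocations were later found for \emph{symmetric} multigraphs, in which the endpoints of an edge agree on its utility \cite{KSS24}, and then for all multigraphs with additive utilities \cite{AAM26}.

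Hsu~\cite{Hsu25} identified what prevents an EFX orientation in a symmetric multigraph with two edge weights, heavy and light. An EFX orientation exists unless some component of the heavy edges is a \emph{non-trivial odd multitree} (NTOM), which is a tree on at least two vertices with each edge repeated an odd number of times. However an NTOM is oriented, some vertex envies the heavy edges of a neighbour. Until light edges make up the difference, that neighbour cannot receive anything more. The light edges it wants may then have to go to vertices that do not want them.

In a multigraph, at most two vertices care where such an edge ends up. This is no longer so in a \emph{hypergraph}, where a good can be wanted by any set of agents, and where every possible recipient of a leftover edge may be ruled out by a different endpoint. Symmetric hypergraphs are the same as \emph{restricted additive} instances \cite{ARS22}. They are known to have EFX allocations when all edges have the same weight \cite{ABFHV21}, and under structural conditions such as having only edges of size at most two \cite{KSS24} or girth at least four \cite{LSS26}. Bu et al.~\cite{BHJT26} name restricted additive instances and instances with three distinct values as two classes for which existence is open beyond four agents. Symmetric hypergraphs with two weights belong to both classes.

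\subsection{Our Contribution}

We keep the utilities of \cite{Hsu25} and drop every assumption on the incidence structure. In a \emph{bi-valued symmetric hypergraph}, each edge is \emph{heavy} with weight $\alpha$ or \emph{light} with weight $\beta$, where $\alpha>\beta\geq0$. It is worth its weight to each endpoint and zero to every other vertex. Our main result is that the obstruction found by Hsu can always be overcome by giving some light edges to non-endpoints.

\begin{restatable}{theorem}{restateMain}\label{thm:main}
Every bi-valued symmetric hypergraph has a complete EFX allocation such that
\begin{enumerate}
\item every heavy edge is allocated to one of its endpoints; and
\item the social welfare is at least half of the maximum social welfare of any allocation.
\end{enumerate}
Moreover, such an allocation can be found in polynomial time.
\end{restatable}

To our knowledge, existence for two positive weights and arbitrarily many agents was previously known only under further assumptions on who wants which goods. The loss of welfare in Theorem~\ref{thm:main} is necessary.

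\begin{observation}\label{obs:tight}
For every $\varepsilon>0$, there is a bi-valued symmetric hypergraph in which every EFX allocation has less than a $1/2+\varepsilon$ fraction of the maximum social welfare.
\end{observation}
\begin{proof}
Take $n\geq2$ vertices, and let $\alpha=n$ and $\beta=1$. There are $n-1$ heavy edges incident to all vertices, and $n-1$ light self-loops at each vertex. The maximum social welfare is $2n(n-1)$. In any allocation, some vertex $s$ receives no heavy edge and so has utility less than $\alpha$. If the allocation is EFX, then every bundle containing a heavy edge is a singleton, so $s$ receives all the light edges. The social welfare is $(n+1)(n-1)$, which is a $1/2+1/(2n)$ fraction of the maximum.
\end{proof}

Our second result says exactly when the heavy edges alone guarantee that nothing has to be wasted.

\begin{restatable}{theorem}{restateOrient}\label{thm:orient}
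Fix $\alpha>\beta\geq0$, and let $F$ be a symmetric hypergraph whose edges all have weight $\alpha$. The following are equivalent:
\begin{enumerate}
\item $F$ has an envy-free orientation;
\item every bi-valued symmetric hypergraph obtained from $F$ by adding edges of weight $\beta$ has an EFX orientation.
\end{enumerate}
\end{restatable}

For a multigraph $F$, condition (1) holds exactly when no component is an NTOM (see \cite{Hsu25} and, for the loopless case, \cite[Theorem~5]{KNPSV25}). Thus Theorem~\ref{thm:orient} extends the existence theorem of \cite{Hsu25}.

\subsection{Related Work}

For restricted additive instances with arbitrary weights, several relaxations of EFX can be achieved. Akrami et al.~\cite{ARS22} obtained envy-freeness up to any two goods, as well as EFX with at most $\lfloor n/2\rfloor-1$ goods left unallocated. Kaviani et al.~\cite{KSS24} obtained a $1/\sqrt2$-approximation of EFX. If one only tests the removal of goods that the envious agent values positively, then complete allocations exist \cite{CFPT23}. Under that weaker definition the obstruction described above does not arise. For restricted additive chores, EFX allocations always exist \cite{LWZ26}.

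EFX allocations also exist when only two values occur in the instance \cite{ABFHV21}, when each agent has her own pair of values \cite{JT25,BMP25}, and when there are at most three types of identical goods \cite{GMV23,Song26}. These results do not cover our setting, which has the three values $0,\beta,\alpha$ and up to $2(2^n-1)$ types of goods. For general instances with three values, Amanatidis et al.~\cite{AFS24} obtained a $2/3$-approximation of EFX.

Our proofs are self-contained, but they use several earlier ideas. Orienting the heavy edges first follows Hsu~\cite{Hsu25}, and we balance them by the path-shifting procedure for semi-matchings \cite{HLLT06}. Reallocating along a cycle of agents who object to the placement of one leftover good is due to Chaudhury et al.~\cite{CKMS21,CGM24}. Bu, Song and Yu~\cite{BSY23} used such cycles when all marginal utilities are $0$ or $1$, in which case nobody on the cycle loses utility. With two arbitrary weights, vertices on the cycle can lose utility, and passing whole bundles can waste heavy edges. We therefore pass heavy and light edges separately, and measure progress by a potential that tolerates the losses.

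\subsection{Organization}

Section~\ref{sec:prelim} contains the definitions. Theorem~\ref{thm:main} is proved in Section~\ref{sec:alloc} and Theorem~\ref{thm:orient} in Section~\ref{sec:orient}. Section~\ref{sec:discuss} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Hypergraph Model}

A \emph{hypergraph} $G=(V,E)$ has $n\geq1$ vertices and $m$ edges. Each edge has a nonempty set of \emph{endpoints}, to which it is \emph{incident}. Distinct edges may have the same endpoints, and an edge with one endpoint is a \emph{self-loop}. For a set $S$ of edges, we write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S\setminus\{e\}$.

In a \emph{symmetric} hypergraph, every edge $e$ has a weight $w(e)\geq0$. We write $w(S)$ for the total weight of $S$. The utility $u_i(S)$ of $S$ to a vertex $i$ is the total weight of the edges of $S$ incident to $i$. The hypergraph is \emph{bi-valued} if every weight is $\alpha$ or $\beta$, where $\alpha>\beta\geq0$. In this case,
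\begin{equation}\label{eq:removal}
u_i(S-e)\leq w(S)-\beta\qquad\text{for all } i\in V,\ S\subseteq E \text{ and } e\in S.
\end{equation}
Our existence results hold for real weights. Statements about running time assume rational weights written in binary. The proof of Theorem~\ref{thm:main} also allows additional goods that nobody values.

\subsection{Fair Allocations}

A \emph{partial allocation} $\pi$ assigns pairwise disjoint \emph{bundles} $\pi_i\subseteq E$ to the vertices. An edge in no bundle is \emph{free}. If no edge is free, then $\pi$ is \emph{complete} and is called an \emph{allocation}. Its \emph{social welfare} is $\sum_i u_i(\pi_i)$. A (partial) allocation is a \emph{(partial) orientation} if every edge of every bundle $\pi_i$ is incident to $i$. The maximum social welfare is $w(E)$, and every orientation attains it.

A vertex $x$ \emph{envies} a set $S$ if $u_x(S)>u_x(\pi_x)$. It \emph{strongly envies} $S$ if it envies $S-e$ for some $e\in S$, whether or not $e$ is incident to $x$. To (strongly) envy a vertex is to (strongly) envy its bundle. A partial allocation is \emph{envy-free} (EF) if no vertex envies another, and \emph{EFX} if no vertex strongly envies another. Note that if $x$ envies $y$ in an EFX partial allocation, then $x$ is incident to every edge of $\pi_y$.

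\section{EFX Allocations}\label{sec:alloc}

Until Section~\ref{sec:mainproof}, we assume that $\beta=1$. Let $t=\lceil\alpha\rceil$, the number of light edges needed to make up for one heavy edge. Then
\[
t\geq2\qquad\text{and}\qquad t-1<\alpha\leq t .
\]

\subsection{Technical Lemmas}

We work with partial orientations in which the heavy edges are balanced, and we give them a potential that takes few values. A round of the algorithm has three steps. First, we discard light edges that do not count toward the potential, and show that the result is EFX unless the potential can be lowered (Lemma~\ref{lem:repair}). Second, we orient further light edges while keeping EFX (Lemma~\ref{lem:saturate}). Third, we try to give the remaining light edges to non-endpoints. If this fails, we find a cycle of objections that lets us lower the potential (Lemma~\ref{lem:cycle}).

\begin{lemma}\label{lem:levels}
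In polynomial time, one can find an orientation $(H_i)_{i\in V}$ of the heavy edges and integers $k_i\geq0$ such that
\begin{enumerate}[label=(H\arabic*)]
\item $|H_i|\in\{k_i,k_i+1\}$ for every vertex $i$; and
\item if a vertex $x$ is incident to an edge of $H_y$, then $k_y\leq k_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Orient the heavy edges arbitrarily, and draw an arc from $x$ to $y$ whenever $x$ is incident to an edge of $H_y$. Suppose there is a directed path from $i$ to $j$ with $|H_j|\geq|H_i|+2$. Let each vertex of the path other than $j$ take an incident edge from its successor, and redraw the arcs. This decreases $\sum_i|H_i|^2$, so after at most $m^2$ repetitions no such path remains.

Let $k_i$ be the minimum of $|H_x|$ over all vertices $x$ from which $i$ is reachable, including $x=i$. The stopping condition gives (H1). If there is an arc from $x$ to $y$, then every vertex that reaches $x$ also reaches $y$, which gives (H2).
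\end{proof}

We call $k_i$ the \emph{level} of $i$. The levels stay fixed from now on, although the heavy edges will move. They divide the vertices into two \emph{tiers},
\[
V_0=\{i: k_i=0\}\qquad\text{and}\qquad V_+=\{i: k_i\geq1\}.
\]

A \emph{configuration} is a partial orientation $\pi$ that orients all heavy edges and satisfies (H1) and (H2). It need not be EFX. We write $H_i$ and $L_i$ for the sets of heavy and light edges in $\pi_i$, and put
\[
\ell_i=|L_i|,\qquad U_i=u_i(\pi_i)=w(\pi_i)=\alpha|H_i|+\ell_i .
\]
We use the following terms for the vertices of a configuration.
\begin{itemize}
\item A vertex $i$ is \emph{low} if $|H_i|=k_i$, and \emph{high} if $|H_i|=k_i+1$.
\item A vertex $i$ is \emph{short} if it is low and $\ell_i<t$. Equivalently, $U_i<\alpha(k_i+1)$.
\item A vertex $x$ \emph{covers} a vertex $y\neq x$ if $x$ is incident to at least $k_x+1$ edges of $H_y$.
\item A vertex is \emph{pinned} if some short vertex covers it.
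\end{itemize}
If $x$ covers $y$, then (H1) and (H2) imply that $k_y=k_x$, that $y$ is high, and that $x$ is incident to all of $H_y$. In particular, moving an edge of $H_y$ to $x$ preserves (H2). Pinned vertices play the role of the envied vertices of an NTOM.

The \emph{potential} of a configuration is the triple $\Phi=(D_0,B,D_+)$, where
\[
D_0=\sum_{i\in V_0\text{ short}}(t-\ell_i)^2,\qquad
D_+=\sum_{i\in V_+\text{ short}}(t-\ell_i)^2,
\]
and $B$ is the number of high vertices in $V_0$ that are pinned or have no light edge. We call $D_0$ and $D_+$ the \emph{deficits} of the two tiers. One configuration is \emph{better} than another if its potential is lexicographically smaller. Since a vertex can only cover vertices of its own level, $D_0$ and $B$ depend only on the bundles of the vertices in $V_0$.

\begin{lemma}\label{lem:exchange}
Let $y$ be a pinned vertex of a configuration, and let $Z$ be a set of $t$ light edges incident to $y$. Suppose that
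\begin{enumerate}
\item all edges of $Z$ are free; or
\item $y\in V_0$ and all edges of $Z$ are held by vertices in $V_+$.
\end{enumerate}
Then a better configuration can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $s$ be a short vertex that covers $y$. Move one edge of $H_y$ to $s$, and give $Z$ to $y$. Now $s$ is high, and $y$ is low but not short. No other bundle in the tier of $y$ changes, so the deficit of this tier decreases. If $y\in V_0$, we are done. If $y\in V_+$, then (1) holds, so $D_0$ and $B$ are unchanged.
\end{proof}

To \emph{trim} a configuration, we free light edges so that
\begin{itemize}
\item each low vertex $i$ keeps $\min(\ell_i,t)$ light edges;
\item each unpinned high vertex $i\in V_0$ keeps $\min(\ell_i,1)$ light edges; and
\item every other high vertex keeps none.
\end{itemize}
Trimming does not change which vertices are short or pinned, and it does not change $\Phi$.

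\begin{lemma}\label{lem:repair}
If a trimmed configuration is not EFX, then a better configuration can be found in polynomial time.
\end{lemma}
\begin{proof}
We first describe three situations in which a pair of vertices $x,y$ yields a better configuration.
\begin{enumerate}[label=(M\arabic*)]
\item \emph{$x$ and $y$ are low and in the same tier, $\ell_y\geq\ell_x+2$, and $x$ is incident to an edge of $L_y$.} Move this edge to $x$. Since $\ell_y\leq t$, the deficit of the tier decreases by strict convexity. The other tier is untouched.
\item \emph{$x\in V_0$ is short, $y$ is high or in $V_+$, and $x$ is incident to an edge of $L_y$.} Moving this edge to $x$ decreases $D_0$.
\item \emph{$x\in V_0$ is high, $\ell_x=0$, $y\in V_+$, and $x$ is incident to $t$ edges of $L_y$.} If $x$ is pinned, apply Lemma~\ref{lem:exchange}. Otherwise, moving one of these edges to $x$ preserves $D_0$ and decreases $B$.
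\end{enumerate}
Now suppose that $x$ strongly envies $y$. By \eqref{eq:removal}, we have $U_x<U_y-1$. We show that one of (M1)--(M3) applies.

\emph{Case 1: $y$ is high.} Suppose $\ell_y=0$. Then $x$ is incident to an edge of $H_y$, so $k_y\leq k_x$. Removing any edge from $\pi_y$ leaves weight $\alpha k_y\leq U_x$, a contradiction. Hence $\ell_y\geq1$. As the configuration is trimmed, $y$ is an unpinned vertex of $V_0$ with one heavy edge and one light edge. Then $U_x<\alpha$, so $x$ is a short vertex of $V_0$. Since $y$ is not pinned, $x$ is not incident to the heavy edge of $y$. It is therefore incident to the light edge, and (M2) applies.

\emph{Case 2: $y$ is low and $x$ is incident to an edge of $H_y$.} Here $1\leq k_y\leq k_x$, and
\[
U_x<\alpha k_y+\ell_y-1\leq\alpha k_x+\ell_y-1<\alpha(k_x+1).
\]
Thus $x$ is low and $\ell_x<\ell_y-1$. Since $u_x(H_y)\leq\alpha k_x\leq U_x$, the vertex $x$ is incident to an edge of $L_y$. So (M1) applies.

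\emph{Case 3: $y$ is low and $x$ is incident to no edge of $H_y$.} Here $U_x<u_x(L_y)\leq\ell_y\leq t$, and in particular $x$ is incident to an edge of $L_y$. If $y\in V_0$, then $U_x<\ell_y-1<\alpha$, so $x$ is a low vertex of $V_0$ and (M1) applies. Suppose $y\in V_+$. If $H_x=\emptyset$, then $x$ is a short vertex of $V_0$ and (M2) applies. Otherwise, $U_x<t<\alpha+1$ shows that $\pi_x$ is a single heavy edge. Then $u_x(L_y)>\alpha$, so $u_x(L_y)=\ell_y=t$. If $x$ is high, then $x\in V_0$ and (M3) applies. If $x$ is low, then $x\in V_+$ and $\ell_y=t\geq\ell_x+2$, so (M1) applies.
\end{proof}

Next, we orient more light edges. Let $g$ be a free edge and $y$ an endpoint of $g$. A \emph{blocker} of $y$ for $g$ is another endpoint $x$ of $g$ that strongly envies $\pi_y+g$. Since $g$ is light, \eqref{eq:removal} shows that every blocker satisfies
\begin{equation}\label{eq:blocker}
U_x<U_y.
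\end{equation}
A configuration is \emph{saturated} if it is EFX and, for every free edge $g$, every unpinned endpoint of $g$ has a blocker for $g$.

\begin{lemma}\label{lem:saturate}
Given an EFX configuration, one can find in polynomial time a saturated configuration whose potential is no larger.
\end{lemma}
\begin{proof}
Suppose that an unpinned endpoint $y$ of a free edge $g$ has no blocker for $g$.

If nobody envies $y$, give $g$ to $y$. The other endpoints of $g$ do not strongly envy the new bundle, and the remaining vertices do not envy it. Hence EFX is preserved.

Now suppose that some vertex $x$ envies $y$. If $L_y=\emptyset$, then (H2) gives $k_y\leq k_x$, and so
\[
\alpha k_x\leq U_x<u_x(H_y)\leq\alpha(k_x+1).
\]
Then $x$ is short and covers $y$, which is impossible because $y$ is unpinned. We may therefore choose $h\in L_y$, free it, and give $g$ to $y$ in its place. No utility changes. No other endpoint of $g$ envies $\pi_y+g-h$, because it would have been a blocker. A vertex not incident to $g$ values this set as it values $\pi_y-h$, which it does not envy by EFX. Thus $y$ is now unenvied. The configuration is still EFX and has fewer envied vertices.

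We repeat these steps until the configuration is saturated. There are at most $m$ steps of the first kind, and at most $n$ consecutive steps of the second kind. No heavy edge moves and no $\ell_i$ decreases. Hence no vertex becomes short or pinned, and no coordinate of $\Phi$ increases.
\end{proof}

\begin{lemma}\label{lem:pinned}
Consider a saturated configuration in which no short vertex is incident to a free edge. For every free edge $g$,
\begin{enumerate}
\item some endpoint of $g$ is pinned; and
\item a high endpoint $y$ of $g$ is pinned if and only if $\ell_y=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:blocker}, an endpoint of $g$ with least utility has no blocker for $g$. This proves (1).

A short vertex that covers $y$ envies $H_y$. So if $y$ is pinned, then EFX forces $\ell_y=0$. Conversely, suppose that $y$ is high and unpinned with $\ell_y=0$, and let $x$ be a blocker of $y$ for $g$. Being an endpoint of $g$, the vertex $x$ is not short, so $U_x\geq\alpha(k_x+1)>1$. Since $x$ envies $H_y+g$, it must be incident to an edge of $H_y$. Then $U_y=\alpha(k_y+1)\leq\alpha(k_x+1)\leq U_x$ by (H2), which contradicts \eqref{eq:blocker}.
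\end{proof}

The next lemma is the main step of the proof.

\begin{lemma}\label{lem:cycle}
Given a saturated configuration $\pi$, one can find in polynomial time either a better configuration or an EFX allocation in which
\begin{enumerate}
\item every heavy edge is allocated to an endpoint;
\item the edges allocated to non-endpoints weigh no more in total than the heavy edges; and
\item some vertex is unenvied.
\end{enumerate}
\end{lemma}
\begin{proof}
If a short vertex is incident to a free edge, then giving it that edge yields a better configuration. If a pinned vertex is incident to $t$ free edges, then Lemma~\ref{lem:exchange} applies. We assume that neither happens, so Lemma~\ref{lem:pinned} is available. Unless stated otherwise, all terms and notation below refer to $\pi$.

\medskip\noindent\emph{Step 1: Parking the free edges.}
Start with $J_y=\emptyset$ for every vertex $y$. While there are a free edge $g$ outside $\bigcup_yJ_y$ and a short vertex $s$ such that no other vertex envies $(\pi_s\cup J_s)+g$, \emph{park} $g$ at $s$ by adding it to $J_s$. Throughout this process, nobody envies $\pi_y\cup J_y$ if $J_y\neq\emptyset$.

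Suppose all free edges get parked. The bundles $\pi_y\cup J_y$ then form an allocation with the same utilities as $\pi$. It is EFX because the bundles that changed are unenvied, and it satisfies (1). Every free edge has a pinned endpoint, while every pinned vertex is incident to at most $t-1<\alpha$ free edges and holds a heavy edge. This gives (2). If some $J_s$ is nonempty, then $s$ is unenvied. Otherwise the allocation is an orientation, and a vertex of least utility is unenvied. This gives (3).

From now on, suppose that a free edge $g$ is left unparked. We construct a better configuration.

\medskip\noindent\emph{Step 2: A cycle of objections.}
Let $R$ consist of the short vertices and the endpoints of $g$. No vertex is of both kinds. For each $y\in R$ we choose a \emph{parent} $x\in R\setminus\{y\}$ as follows.
\begin{enumerate}[label=(P\arabic*)]
\item If $y$ is short, let $x$ be a vertex that envies $(\pi_y\cup J_y)+g$. One exists because $g$ cannot be parked at $y$.
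\item If $y$ is a pinned endpoint of $g$, let $x$ be a short vertex that covers $y$.
\item If $y$ is an unpinned endpoint of $g$, let $x$ be a blocker of $y$ for $g$.
\end{enumerate}
We must check that $x\in R$ in (P1). If $x$ is not an endpoint of $g$, then it envies $\pi_y\cup J_y$. Hence $J_y=\emptyset$, and by EFX, $x$ is incident to all of $\pi_y$. So $k_y\leq k_x$, either by (H2) or because $k_y=|H_y|=0$. It follows that $U_x<U_y<\alpha(k_x+1)$, so $x$ is short.

Draw an arc to each vertex of $R$ from its parent. The resulting digraph contains a simple directed cycle $C$. In (P2) and (P3) we have $U_x<U_y$, so a vertex of least utility on $C$ is short.

Call an arc $x\to y$ \emph{heavy} if $x$ covers $y$, and \emph{light} otherwise. Let $Z_y=L_y\cup J_y$. The sets $Z_y$ are pairwise disjoint, consist of light edges, and do not contain $g$. A light arc $x\to y$ comes from (P1) or (P3), so $x$ envies $(H_y\cup Z_y)+g$. It also satisfies $u_x(H_y)\leq\alpha k_x$. Therefore
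\begin{equation}\label{eq:light}
u_x(Z_y+g)>U_x-\alpha k_x .
\end{equation}
For the tail $x$ of a light arc, define
\[
d_x=\begin{cases}
\ell_x+1 & \text{if $x$ is short},\\
t-1 & \text{if $x$ is pinned},\\
t & \text{otherwise}.
\end{cases}
\]
We claim that $x$ is incident to at least $d_x$ edges of $Z_y$. Note that the left side of \eqref{eq:light} is an integer. If $x$ is short, then the right side is $\ell_x$ and $x$ is not incident to $g$, so the claim holds. If $x$ is pinned, then the right side is $\alpha>t-1$, so $u_x(Z_y)\geq t-1$. Otherwise, either $x$ is low with $\ell_x\geq t$, or $x$ is high with $\ell_x\geq1$ by Lemma~\ref{lem:pinned}(2). In both cases the right side is at least $t$, so $u_x(Z_y)\geq t$.

\medskip\noindent\emph{Step 3: Reallocating along the cycle.}
Choose a short vertex $s$ on $C$, taking $s\in V_0$ if possible. Let $T$ be the tier of $s$. Follow $C$ from $s$, and stop on returning to $s$ or after traversing a light arc whose head is not a low vertex of $T$, whichever comes first. Write the walk as
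\[
s=x_0\to x_1\to\dots\to x_r .
\]
If $x_r\neq s$, we call $x_r$ the \emph{exit}. A heavy arc preserves the level and ends at a high vertex. Hence the last arc of the walk is light, and $x_0,\dots,x_{r-1}$ are distinct vertices of $T$. Moreover, for $0<i<r$, the vertex $x_i$ is high exactly when the arc entering it is heavy.

Free all light edges held by $x_0,\dots,x_{r-1}$. Then do the following simultaneously for all arcs $x\to y$ of the walk, using the original sets $H_y$ and $Z_y$.
\begin{itemize}
\item If the arc is heavy, move one edge of $H_y$ to $x$.
\item If the arc is light, give $x$ exactly $d_x$ edges of $Z_y$ that are incident to $x$.
\end{itemize}
Finally, if some light arc of the walk has a pinned tail, give $g$ to one such tail. This is an endpoint of $g$, since it lies in $R$ and is not short. Call the resulting partial orientation $\pi'$.

Heavy edges move only between vertices of equal level, so (H2) holds in $\pi'$. For $i<r$, the vertex $x_i$ keeps exactly $k_{x_i}$ of its old heavy edges, and receives one more exactly when the arc leaving it is heavy. All other vertices, including the exit, keep their heavy edges. So (H1) holds, and $\pi'$ is a configuration.

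\medskip\noindent\emph{Step 4: The deficit of $T$ decreases.}
Divide $x_0,\dots,x_{r-1}$ into maximal \emph{runs} of consecutive vertices joined by heavy arcs. In each run, only the first vertex is low in $\pi$, and only the last vertex is low in $\pi'$. The last vertex $x$ is the tail of a light arc. We compare the contributions of the run to the deficit in $\pi$ and in $\pi'$.
\begin{itemize}
\item Suppose $x$ is short. Then it is the only vertex of its run, and it has $\ell_x+1$ light edges in $\pi'$. The contribution strictly decreases.
\item Suppose $x$ is pinned. By (P2), its parent is short and is the first vertex of the run, so the old contribution is at least $1$. The new contribution is $0$ if $x$ receives $g$, and $1$ otherwise.
\item In the remaining case, $x$ has $t$ light edges in $\pi'$, so the new contribution is $0$. This is a strict decrease if the run starts at a short vertex.
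\end{itemize}
Thus no contribution increases. If some run ends at a pinned vertex, then the contribution of the run that receives $g$ strictly decreases. Otherwise, the contribution of the run starting at $s$ strictly decreases. The only other vertex whose bundle can change is the exit, which is not a low vertex of $T$ in either configuration. Hence the deficit of $T$ strictly decreases.

If $T=V_0$, then $\pi'$ is better than $\pi$. Suppose $T=V_+$. We show that $D_0$ and $B$ are unchanged. This is clear unless there is an exit $y\in V_0$. In that case, let $x=x_{r-1}$. By the choice of $s$, the vertex $y$ is not short. The arc $x\to y$ is light, so it comes from (P3). In particular, $x$ is not short and $U_y>U_x$. As we saw in Step 2, a tail that is not short satisfies $U_x-\alpha k_x\geq d_x$. Since $k_x\geq1$, the utility of $y$ in $\pi'$ is
\[
U_y-d_x>U_x-d_x\geq\alpha k_x\geq\alpha .
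\]
So $y$ is not short in $\pi'$, and if it is high, then it still has a light edge. No heavy edge moves within $V_0$, and the short vertices of $V_0$ and their bundles are unchanged. Hence the same vertices of $V_0$ are pinned, and $D_0$ and $B$ are unchanged. Again $\pi'$ is better than $\pi$.

Each of the four steps takes polynomial time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\restateMain*
\begin{proof}
Set aside all goods that have zero utility to every vertex. If nothing remains, then any allocation will do, so let $m\geq1$ be the number of remaining edges. If $\beta=0$, then no light edges remain, and we may reset $\beta$ to $\alpha/2$. Scale the weights so that $\beta=1$. If $\alpha>m+1$, replace $\alpha$ by $m+1$. This changes no comparison between sets of edges: for either value of $\alpha$, a vertex compares two sets first by their numbers of incident heavy edges and then by their numbers of incident light edges. We now have $t\leq m+1$.

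Start from the configuration given by Lemma~\ref{lem:levels}, with all light edges free, and repeat the following round.
\begin{enumerate}[label=(\alph*)]
\item Trim the configuration.
\item If it is not EFX, replace it by a better configuration using Lemma~\ref{lem:repair}, and begin a new round.
\item Otherwise, apply Lemma~\ref{lem:saturate} and then Lemma~\ref{lem:cycle}. If this gives a better configuration, begin a new round with it. If it gives an allocation, stop.
\end{enumerate}
Every round except the last strictly decreases $\Phi$. The coordinates of $\Phi$ are nonnegative integers with $D_0,D_+\leq nt^2$ and $B\leq n$. Hence there are at most $(n+1)(nt^2+1)^2$ rounds, each of which takes polynomial time.

The algorithm ends with an EFX allocation satisfying (1)--(3) of Lemma~\ref{lem:cycle}. Give the goods that were set aside to an unenvied vertex. This vertex remains unenvied, so the allocation is complete and EFX, and every heavy edge is held by an endpoint.

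It remains to bound the social welfare. Let $W$ be the total weight of the light edges held by non-endpoints. By Lemma~\ref{lem:cycle}(2), $W$ is at most the total weight of the heavy edges, and this stays true when the original value of $\alpha$ is restored. Thus $W\leq w(E)/2$, and the social welfare is $w(E)-W\geq w(E)/2$.
\end{proof}

\section{EFX Orientations}\label{sec:orient}

When the heavy edges can be oriented without envy, it suffices to balance the light edges and to break ties in favour of vertices with fewer heavy edges.

\restateOrient*
\begin{proof}
Suppose (1) holds, and let $(H_i)_{i\in V}$ be an EF orientation of $F$. Given any set of light edges, choose an orientation $(L_i)_{i\in V}$ of them that lexicographically minimizes
\[
\Bigl(\sum_i\ell_i^2,\ \sum_i|H_i|\,\ell_i\Bigr),\qquad\text{where }\ell_i=|L_i|.
\]
Let $\pi_i=H_i\cup L_i$, and suppose $x$ envies $y$. Since $u_x(H_y)\leq u_x(H_x)$, the vertex $x$ is incident to more than $\ell_x$ edges of $L_y$. Consider moving one of them to $x$. This cannot decrease the first sum, so $\ell_y=\ell_x+1$. The move therefore preserves the first sum and cannot decrease the second, so $|H_y|\leq|H_x|$. Hence $w(\pi_y)\leq u_x(\pi_x)+\beta$, and by \eqref{eq:removal}, $x$ does not strongly envy $y$. Thus $\pi$ is an EFX orientation.

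For the converse, we use light self-loops as in the two-vertex example of \cite{Hsu25}; see also \cite[Theorem~19]{KNPSV25}. Suppose (1) fails, and add one light self-loop at each vertex of $F$. In any orientation $\pi$ of the resulting hypergraph, the heavy edges are not oriented in an EF manner. So there are vertices $x\neq y$ with
\[
u_x(H_y)\geq\alpha(|H_x|+1)>\alpha|H_x|+\beta=u_x(\pi_x).
\]
Removing the self-loop from $\pi_y$ leaves $H_y$, so $x$ strongly envies $y$. Hence (2) fails.
\end{proof}

\section{Discussion}\label{sec:discuss}

We have shown that restricted additive instances with two weights always have complete EFX allocations, and that one attaining at least half of the maximum social welfare can be computed in polynomial time. By contrast, deciding whether EFX is compatible with the maximum social welfare is NP-complete already for multigraphs with two positive weights, since this amounts to asking for an EFX orientation \cite{Hsu25}.

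Our argument does not settle restricted additive instances with more weights, nor instances in which an edge can be heavy for one endpoint and light for another. Symmetry is what makes a blocker poorer than the vertex it blocks. Having two weights ensures that the leftover edge is of the smallest weight. A pinned vertex that objects to its placement can then take over from a short vertex without increasing the deficit, even if it does not receive that edge. With three weights the leftover edge may have the middle weight, and this step breaks down.

\begin{problem}
Does every symmetric hypergraph with three edge weights have a complete EFX allocation?
\end{problem}

\end{document}
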